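# Minimum Cut Bases without Uncrossing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a connected undirected network with $n$ vertices and non-negative edge weights, the cuts of a minimum cut tree form a minimum cut basis, and such a basis can be found with $n-1$ minimum cut computations. We give a short, self-contained proof of this theorem of Bunke, Hamacher, Maffioli and Schwahn. It rests on a tie-breaking rule: while two vertices are not yet separated, separate them by a minimum cut with the smallest possible shore. Cuts chosen in this way never cross, so they need no repair, and a determinant shows that they form a minimum basis. We also prove the same authors' second result, the NP-hardness of the fundamental cut basis problem with unit weights, by a direct reduction from hypergraph colouring.

**Keywords:** minimum cut basis, Gomory-Hu tree, fundamental cut basis

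## 1 Introduction

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge 2$ vertices, $m$ edges and real edge weights $w_e\ge 0$. For $X\subseteq V$, the *cut* $\delta(X)$ consists of the edges between its *shores* $X$ and $\overline X=V\setminus X$. It *separates* $s$ and $t$, or is an *$s$-$t$ cut*, if these vertices lie in different shores. Two cuts *cross* if each shore of one meets both shores of the other. With the addition $\delta(X)+\delta(Y)=\delta(X\triangle Y)$, the cuts form an $\mathbb F_2$-vector space of dimension $n-1$. Problem MinDB asks for a basis of this space with the least total weight.

Let $T$ be a tree on $V$, not necessarily a subgraph of $G$. Each edge $e$ of $T$ defines a cut $D_e$ of $G$, whose shores are the components of $T-e$. We call $T$ a *minimum cut tree* if $D_{uv}$ is a minimum $u$-$v$ cut for every edge $uv$ of $T$. The *fundamental* problem MinFDB asks for a spanning tree $T$ of $G$ that minimizes $z(T)=\sum_{e\in E(T)}w(D_e)$.

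We write $\mathcal K\ge m$ for the time needed to find a minimum $s$-$t$ cut in a network with at most $n$ vertices and $m$ edges. As usual, we take this to be done by a maximum flow computation. Remark 2.5 covers every other method.

The main theorem of Bunke, Hamacher, Maffioli and Schwahn [BHMS07, Theorem 2.5] says that a minimum cut tree solves MinDB, which is therefore solvable in $\mathcal O(n\mathcal K)$ time. Their proof characterizes non-crossing minimum bases through the greedy algorithm and then invokes the algorithm of Gomory and Hu [GH61]. The central difficulty is that minimum cuts may cross. Gomory and Hu prevent this by contraction, and Gusfield [Gus90] corrects each cut after computing it.

The closest earlier work, and the simplest complete proof known to us, is due to DeVos, Rogers and Wesolek [DRW26], who trace the link between cut trees and cut bases back to de Pina [dP95]. They repeatedly take a minimum cut for a pair that is not yet separated, and uncross it with every earlier cut in an inner loop. Two nested inductions show that the cuts stay minimum and non-crossing. A generalized greedy theorem then gives optimality.

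We keep their outer loop and the classical comparison of two shores with their union and intersection. A tie-breaking rule removes the inner loop and both inductions, leaving one statement about two cuts. We are not aware of an earlier use of this rule for this purpose, although breaking ties by perturbation is a familiar idea. In particular, the "minimal Gomory-Hu trees" discussed in [BKP26] arise by adding light edges at one fixed vertex, whereas our analysis adds them between all pairs. Our optimality criterion is de Pina's triangular condition [dP95], which we verify by a standard determinant argument. Matrices recording which cuts separate which pairs also appear in [Has88].

The second result of [BHMS07], Theorem 3.2, is that MinFDB is NP-hard for unit weights. It is deduced there from the hardness of the fundamental cycle basis problem [DPK82], which we do not use. Our reduction starts from hypergraph colouring, a form of not-all-equal satisfiability. As we recall, the latter is also the starting point of the inapproximability proof for fundamental cycle bases in [GRA11]. Simulating weights by parallel paths is a standard device.

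Section 2 proves the main theorem and recovers the existence of minimum cut trees. Section 3, which is independent of it, contains the hardness proof. Section 4 summarizes.

## 2 The unconstrained cut basis problem

We begin with the optimality criterion.

**Lemma 2.1.** *For $i=1,\dots,n-1$, let $D_i$ be a minimum $s_i$-$t_i$ cut that separates no pair $s_j,t_j$ with $j>i$. Then $D_1,\dots,D_{n-1}$ is a minimum cut basis.*

*Proof.* For a cut $D$, let $\varphi(D)\in\mathbb F_2^{n-1}$ have $j$-th entry $1$ exactly when $D$ separates $s_j$ and $t_j$. The map $\varphi$ is linear, and the rows $\varphi(D_i)$ form a triangular matrix with unit diagonal. Hence the $D_i$ form a basis and $\varphi$ is an isomorphism.

For any cut basis $B_1,\dots,B_{n-1}$, the matrix with rows $\varphi(B_i)$ is therefore nonsingular, so some term in the expansion of its determinant is nonzero. This means that, after renumbering, each $B_j$ separates $s_j$ and $t_j$. Thus $w(B_j)\ge w(D_j)$ for all $j$. □

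The lemma suggests adding minimum cuts for unseparated pairs for as long as possible. With arbitrary choices this may stop too early: in the cycle $1234$ with unit weights, the two minimum cuts $\delta(\{1,2\})$ and $\delta(\{2,3\})$ already separate all pairs. We therefore call a minimum $s$-$t$ cut *lean* if, among all minimum $s$-$t$ cuts, its smaller shore has the fewest vertices.

**Lemma 2.2.** *Let $A$ be either shore of a lean $a$-$b$ cut, and let $s,t\notin A$ be distinct vertices. Then every lean $s$-$t$ cut has a shore containing $A$.*

*Proof.* Put $w_{xy}=0$ for non-adjacent $x,y$, and add $\varepsilon>0$ to the weight of every pair of vertices. The cut with shore $X$ now has weight
$$f(X)=w(\delta(X))+\varepsilon\,|X|\,|\overline X|.$$
The product $|X|\,|\overline X|$ increases with the size of the smaller shore. So for sufficiently small $\varepsilon$, the lean cuts for any pair are exactly those that minimize $f$ among the cuts separating that pair. Counting the contribution of each pair of vertices gives the usual identity
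$$f(A)+f(X)-f(A\cap X)-f(A\cup X)=2\sum_{x\in A\setminus X}\ \sum_{y\in X\setminus A}(w_{xy}+\varepsilon).\tag{2.1}$$

We may assume $a\in A$. Let $X$ be the shore of the lean $s$-$t$ cut that contains $a$. Then $\delta(A\cap X)$ separates $a$ and $b$, and $\delta(A\cup X)$ separates $s$ and $t$. Hence $f(A\cap X)\ge f(A)$ and $f(A\cup X)\ge f(X)$. Every term of the sum in (2.1) is positive, so the sum must be empty. Since $X\setminus A$ contains $s$ or $t$, it follows that $A\setminus X=\emptyset$. □

The perturbation occurs only in this proof. A lean cut is read off from one maximum $s$-$t$ flow in $G$ itself. In the residual network, let $S$ be the set of vertices reachable from $s$, and let $S'$ be the set of vertices from which $t$ is reachable. By the max-flow min-cut theorem [FF56], an $s$-$t$ cut is minimum exactly when no residual arc leaves the shore of $s$. So $\delta(S)$ and $\delta(S')$ are minimum $s$-$t$ cuts, and each shore of a minimum $s$-$t$ cut contains $S$ or $S'$. The smaller of $S$ and $S'$ therefore defines a lean cut.

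**Algorithm 2.3.** *Lean Cuts*

1. Set $\mathcal D:=\emptyset$.
2. While there are distinct vertices $s,t$ that no cut in $\mathcal D$ separates, add a lean $s$-$t$ cut to $\mathcal D$.

**Theorem 2.4.** *Let $G$ be connected with non-negative weights.*

a) *The cuts of any minimum cut tree form a minimum cut basis.*

b) *Algorithm 2.3 stops after $n-1$ rounds with a minimum cut basis of pairwise non-crossing cuts. In particular,* MinDB *can be solved in $\mathcal O(n\mathcal K)$ time.*

*Proof.* a) Apply Lemma 2.1 with the tree edges as the pairs. The cut of a tree edge separates the ends of no other tree edge.

b) The cuts in $\mathcal D$ partition $V$ into *classes* of mutually unseparated vertices. Consider a round, and let $P$ be the class containing $s$ and $t$. Each earlier cut has a shore $A$ disjoint from $P$, and every class other than $P$ lies in such a shore. By Lemma 2.2, the new cut splits none of these shores. So it crosses no earlier cut, and the only class it splits is $P$.

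The number of classes thus grows from $1$ to $n$ in exactly $n-1$ rounds. By Step 2, no cut separates a pair chosen later, so Lemma 2.1 applies. Each round needs one maximum flow, two graph searches and $\mathcal O(n)$ time to update the classes. □

**Remark 2.5.** The bound $\mathcal O(n\mathcal K)$ for MinDB also holds if the minimum cut routine returns an arbitrary minimum cut and no flow. In Step 2, call it on the graph in which each class other than $P$ is shrunk to a vertex. Only $P$ is split, so there are again $n-1$ rounds. Lemma 2.1 applies once we know that each cut found is minimum in $G$.

Assume this for the earlier rounds, and start from any minimum $s$-$t$ cut of $G$. For each earlier cut in turn, take its shore $A$ disjoint from $P$ and its terminal $a\in A$, and replace the shore $X\ni a$ of the current cut by $A\cup X$. Since $w(\delta(A\cap X))\ge w(\delta(A))$, identity (2.1) with $\varepsilon=0$ shows that the weight does not increase. The classes inside $A$ are now unsplit, and the others are unaffected. We end with a minimum $s$-$t$ cut that splits only $P$, and so survives the shrinking.

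The proof of Theorem 2.4 did not use the existence of minimum cut trees. For completeness we deduce it, together with the characterization in [BHMS07, Theorem 2.4]. The passage from non-crossing cuts to a tree is standard; compare [DRW26, Section 3].

**Corollary 2.6.** *For a set $\mathcal D$ of linearly independent, pairwise non-crossing cuts, the following are equivalent:*

a) *$\mathcal D$ is a minimum cut basis.*

b) *$\mathcal D$ contains a minimum $u$-$v$ cut for all $u\ne v$.*

c) *$\mathcal D$ is the set of cuts of a minimum cut tree.*

*In this case no proper subset of $\mathcal D$ satisfies* b). *In particular, Algorithm 2.3 finds the cuts of a minimum cut tree.*

*Proof.* a) ⇒ b). Write a minimum $u$-$v$ cut $D$ as a sum of cuts in $\mathcal D$. Some summand separates $u$ and $v$. Exchanging it for $D$ gives a basis, so it is no heavier than $D$.

b) ⇒ c). Fix a vertex $r$. Consider the family consisting of $V$ and those shores of cuts in $\mathcal D$ that avoid $r$. Any two members are nested or disjoint, so inclusion arranges them in a rooted tree. Every member $A$ contains a vertex $v_A$ that lies in none of its children. For $A=V$ take $r$; for any other member, $\delta(A)$ would otherwise be the sum of the cuts of its children. By b), $v_A$ is unique.

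Relabelling each $A$ as $v_A$ gives a tree on $V$ whose cuts are those of $\mathcal D$. The ends of a tree edge are separated by just one of these cuts. By b), that cut is minimum for them and cannot be omitted.

c) ⇒ a). This is Theorem 2.4 a). □

## 3 Hardness of the fundamental cut basis problem

Let $d_T(u,v)$ be the number of edges on the $u$-$v$ path in a spanning tree $T$. An edge $uv$ of $G$ belongs to $D_e$ exactly when $e$ lies on this path. Therefore
$$z(T)=\sum_{uv\in E}w_{uv}\,d_T(u,v).\tag{3.1}$$
We first show that small integer weights can be replaced by unit weights.

**Lemma 3.1.** *Let $G$ have positive integer weights. Form a graph $G'$ with unit weights by adding, for each edge $uv$, a set of $w_{uv}-1$ new vertices adjacent to exactly $u$ and $v$. If $N$ vertices are added in total, the optimum of* MinFDB *in $G'$ exceeds that in $G$ by exactly $2N$.*

*Proof.* Suppose a spanning tree $T'$ of $G'$ contains both edges $ux$ and $xv$ at a new vertex $x$. Replace $xv$ by $uv$. In (3.1), the term of $uv$ falls by one, the term of $xv$ rises by one, and no other term rises. So we may restrict attention to trees $T'$ in which all new vertices are leaves.

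Deleting these leaves gives a spanning tree $T$ of $G$, and every $T$ arises in this way. The two edges at a new vertex for $uv$ contribute $2+d_T(u,v)$. Hence $z(T')=z(T)+2N$. □

**Theorem 3.2.** MinFDB *is NP-hard for connected simple graphs with unit weights.*

*Proof.* Given $q$ three-element subsets of $\{1,\dots,p\}$, it is NP-complete to decide whether the elements can be coloured $1$ and $2$ so that every triple contains both colours [Lov73]. Put $M=17q+1$ and build a graph as follows.

- Take a vertex $r$. For each element $i$, add a triangle $ra_ib_i$ in which $a_ib_i$ has weight $2M$ and the other two edges have weight $M$.
- For each triple $C$, add a vertex $a_C$ joined to the $a_i$ with $i\in C$, and a vertex $b_C$ joined to the $b_i$ with $i\in C$. These edges have weight $1$.

The weights are polynomially bounded. By Lemma 3.1, it suffices to show that the colouring exists if and only if some spanning tree has $z(T)\le 5Mp+17q$.

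Each triangle has weight $4M$ and at least one edge outside $T$, and such an edge counts at least twice in (3.1). The triangle thus contributes $5M$ if $T$ contains $a_ib_i$ and one of $ra_i,rb_i$, and at least $6M$ otherwise. As $M>17q$, we need only consider trees in which the first case holds for every $i$.

In such a tree all $a_C$ and $b_C$ are leaves, since their neighbours are already connected through $r$. Put $h_i=d_T(r,a_i)\in\{1,2\}$, so that $d_T(r,b_i)=3-h_i$. The values $h_i$ and the attachments of the leaves can be chosen freely.

Let $C=\{i,j,k\}$ and $h(C)=h_i+h_j+h_k$. If $a_C$ is attached to $a_i$, its three edges contribute
$$1+(1+h_i+h_j)+(1+h_i+h_k)=3+h(C)+h_i.$$
Likewise, if $b_C$ is attached to $b_l$ with $l\in C$, its edges contribute $3+(9-h(C))+(3-h_l)$. The total for $C$ is $18+h_i-h_l\ge 17$, with equality exactly when $h_i=1$ and $h_l=2$. The bound can therefore be met exactly when some colouring $h$ gives every triple both colours. □

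## 4 Conclusion

For connected networks with non-negative weights, the minimum cut basis theorem follows from two facts. A lean cut for an unseparated pair splits only the class of that pair, and a triangular system of $n-1$ minimum cuts is an optimal basis. The resulting algorithm computes $n-1$ maximum flows in the original graph and never alters a cut. The existence of Gomory-Hu trees is a consequence of the argument. For the fundamental problem, one triangle per element and two vertices per triple give NP-hardness without reference to cycle bases.
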